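# On the price of convex hull pre-conditioning in linear regression: a phase transition at log n ≍ √d

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares trained on the uniform measure on the convex hull of a sample. For $n\ge d^5$ Gaussian observations in $\mathbb R^d$ with $\log n/\sqrt d\to\lambda\in[0,\infty]$, we show that its expected excess risk, divided by that of ordinary least squares, converges to $e^{2\lambda^2}$. The proof determines the first-order fluctuations of the centroid and the covariance matrix of a high-dimensional Gaussian polytope.

## 1 Introduction

Sánchez García [1] proposes to replace the empirical measure of a training set by a more convenient measure before learning, and calls this **measure pre-conditioning**. One of the pre-conditioners listed there is the uniform measure on the convex hull of the sample, which has a density and a convex support. The worked example of a learning problem in [1] is linear regression. We ask what happens when the two are put together.

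The recovery results of [1] require the pre-conditioned measures to converge to the law of the data. For Gaussian data the hull measure does not. In low dimension it also discards almost every observation, so one expects a poor learner.

In high dimension the outcome is different. The hull measure is asymptotically singular to the law of the data, yet its learner agrees to first order with ordinary least squares. This holds from $n=d^5$ until $\log n$ reaches the order $\sqrt d$. Beyond that scale the relative efficiency tends to zero, and we compute it exactly through the transition.

### 1.1 Organization of this document

Section 2 states the results. Section 3 shows that two random facets of the hull are nearly independent. Section 4 deduces that the hull acts as a reweighting of the sample and computes the risk. Section 5 treats very large samples. Sections 6 and 7 discuss consequences and open questions.

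### 1.2 Relation to literature

The closest work is that of Klartag and Kozma [2], who bound the isotropic constant of a Gaussian polytope. Their estimates determine the arithmetic and geometric means of the eigenvalues of its covariance matrix up to universal constants. Fleury [3] studies the law of the facets and proves a Poincaré inequality in mean value. Böröczky, Lugosi and Reitzner [4] estimate the expected number of facets in growing dimension. In fixed dimension, variance asymptotics and central limit theorems for the volume and the face numbers are known [5, 6, 7].

Our question requires the fluctuations of the centroid and of the whole covariance matrix, with sharp constants, in growing dimension. To our knowledge these results and the transition at $\log n\asymp\sqrt d$ are new.

Several ingredients are borrowed. The description of a single facet is classical [8, 3]. The use of the concentration of a facet near its centroid comes from [2], and the use of the Efron–Stein inequality for random polytopes from Reitzner [9]. Adding one point and comparing two copies of a random facet is in the spirit of the cavity method [10].

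## 2 A framework for learning from the convex hull

### 2.1 Formulation of the problem

**Problem 1** (Hull pre-conditioned regression). Let $\pi$ be a non-degenerate Gaussian law on $\mathbb R^{d-1}\times\mathbb R$, $d\ge2$, and let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be an independent sample from $\pi$. Let $\pi_n$ be the uniform probability measure on $K=\operatorname{Conv}(Z_1,\dots,Z_n)$. With $\mathcal C$ the class of affine functions, put
$$f_n^{\rm conv}=\operatorname*{arg\,min}_{f\in\mathcal C}\mathbf E_{\pi_n}[(y-f(x))^2].$$
Let $f_n^{\rm emp}$ and $f^*$ be the minimizers for the empirical measure and for $\pi$. The excess risk of $f$ is $\|f-f^*\|^2_{L^2(\pi)}$. Determine
$$\mathcal R_{n,d}=\frac{\mathbf E\|f_n^{\rm conv}-f^*\|_{L^2(\pi)}^2}{\mathbf E\|f_n^{\rm emp}-f^*\|_{L^2(\pi)}^2}.$$

Both learners are equivariant under invertible affine changes of $x$, under adding an affine function of $x$ to $y$, and under rescaling $y$. Hence $\mathcal R_{n,d}$ does not depend on $\pi$, and from now on $\pi=N(0,I_d)$.

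### 2.2 Main theorems

Throughout, $n\to\infty$, $d=d_n\ge2$ and $n\ge d^5$. We write $\ell=\log n$.

**Theorem 1** (The price of the hull). *If $\ell/\sqrt d\to\lambda\in[0,\infty]$, then*
$$\mathcal R_{n,d}\longrightarrow e^{2\lambda^2}.$$
*More precisely, for large $n$:*

*(a) If $\ell=o(d)$, then $\log\mathcal R_{n,d}=(2+o(1))\,\ell^2/d+o(1)$.*

*(b) If $\ell\ge d^{2/3}$, then $\mathcal R_{n,d}\ge e^{c\sqrt\ell}$ for an absolute constant $c>0$.*

*(c) $\mathbf E\|f_n^{\rm conv}-f_n^{\rm emp}\|^2_{L^2(\pi)}=(\mathcal R_{n,d}-1)\,\mathbf E\|f_n^{\rm emp}-f^*\|^2_{L^2(\pi)}$.*

So in this range the two learners agree to first order if and only if $\log n=o(\sqrt d)$.

The explanation is geometric. Let $b$ and $\Sigma$ be the mean and covariance of $\pi_n$, and put
$$A=\frac{d\,\Sigma}{\operatorname{tr}\Sigma}-I,\qquad q_1(z)=z,\qquad q_2(z)=zz^T-\frac{|z|^2}{d}I .$$
For matrices, $|\cdot|$ is the Hilbert–Schmidt norm.

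**Theorem 2** (The hull reweights the sample). *Suppose $\ell=o(d)$. There is a deterministic radial function $w=w_{n,d}\ge0$ with $\mathbf Ew(Z_1)=1$ such that $\rho=\mathbf Ew(Z_1)^2$ satisfies $\log\rho=(2+o(1))\ell^2/d+o(1)$, and*
$$\mathbf E\Big|b-\frac1n\sum_iw(Z_i)Z_i\Big|^2=o\Big(\frac{\rho d}n\Big),\qquad 
\mathbf E\Big|A-\frac1n\sum_iw(Z_i)q_2(Z_i)\Big|^2=o\Big(\frac{\rho d^2}n\Big).$$
*Moreover $\mathbf E|b|^2\sim\rho d/n$, $\mathbf E|A|^2\sim\rho d^2/n$, and $\operatorname{tr}\Sigma\sim2\log(n/d)$ in probability.*

**Remark 1.** The weight is roughly proportional to $(n/d)^{|z|^2/d}$ (Lemma 10). Since $|Z_1|^2$ has variance $2d$, the weights stop being nearly equal when $\ell\asymp\sqrt d$.

**Remark 2.** By Theorem 2, $\pi_n$ concentrates on $|z|^2=o(d)$, while $\pi$ concentrates on $|z|^2\sim d$. Thus $\sup_E|\pi_n(E)-\pi(E)|\to1$ in probability, even when the learner is fully efficient.

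### 2.3 Background and notation

We write $B$ for the unit ball, $\kappa_d$ for its volume and $\nu$ for the uniform law on the sphere. The standard normal density and distribution function are $\varphi$ and $\Phi$. The volume of a body, or the area of a facet, is $|\cdot|$. The $L^k$ norm of a random variable is $\|\cdot\|_k$. Constants $c,C$ are absolute and $C_k$ depends only on $k$. A quantity is **negligible** if it is $O(n^{-k})$ for every $k$. Set
$$m=n-1,\qquad K'=\operatorname{Conv}(Z_1,\dots,Z_m),\qquad R_*=\max_i|Z_i|.$$

We use Gaussian concentration and the standard bounds
$$\nu\{u_1>s\}\le e^{-ds^2/2},\qquad \mathbf P(|\chi_k^2-k|>x)\le2e^{-c\min(x^2/k,\,x)}\qquad(s,x>0).$$
We also use three known inequalities.

* Let $T$ be a symmetric Hilbert-space-valued statistic of the sample, and let $T'$ depend only on $Z_1,\dots,Z_m$. For $k\ge2$,
$$\|T-\mathbf ET\|_k\le C_k\sqrt n\,\|T-T'\|_k.\tag{1}$$
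This follows from Burkholder's inequality [11], because each Doob martingale difference has norm at most $2\|T-T'\|_k$.

* A convex body whose uniform law has mean $0$ and covariance $I$ lies in $\sqrt{d(d+2)}\,B$ [12, Theorem 4.1]. By Cauchy–Schwarz, every affine function $f$ on a convex body $L\subset\mathbb R^d$ therefore satisfies
$$\max_Lf^2\le\frac{(d+1)^2}{|L|}\int_Lf^2.\tag{2}$$

* If $\omega(L)=\int\max_{z\in L}\langle u,z\rangle\,d\nu(u)$, the Alexandrov inequalities [13] give
$$|\partial L|\le d\kappa_d\,\omega(L)^{d-1}.\tag{3}$$

Finally, if $K'\not\supset rB$, then some facet has signed distance less than $r$ from the origin. A union bound over oriented $d$-tuples gives
$$\mathbf P(K'\not\supset rB)\le2m^d\exp\{-(m-d)(1-\Phi(r))\}.\tag{4}$$

Let $\tilde x=(1,x)\in\mathbb R^d$ and $M=\int\tilde x\tilde x^Td\pi_n$. Let $\beta,\beta^{\rm emp}\in\mathbb R^d$ be the coefficient vectors of the two learners. Their excess risks are $|\beta|^2$ and $|\beta^{\rm emp}|^2$. The inverse Wishart mean gives
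$$\mathbf E|\beta^{\rm emp}|^2=\frac1n+\Big(1+\frac1n\Big)\frac{d-1}{n-d-1}\sim\frac dn.\tag{5}$$

**Lemma 3** (First properties of the learner). *For fixed $k$ and large $n$, $\|R_*^2\|_k\le C_k(d+\ell)$ and $\|\beta\|_k\le C_k(d+\ell)^4$. Theorem 1(c) holds, and*
$$\mathbf E\Big\langle\beta,\sum_iY_i\tilde X_i\Big\rangle=d.\tag{6}$$

*Proof.* The first estimate is a union bound. Let $\mathbb X$ be the matrix with rows $\tilde X_i$. By (2), $M\succeq\mathbb X^T\mathbb X/(n(d+1)^2)$.

Each diagonal entry of $(\mathbb X^T\mathbb X)^{-1}$ is the reciprocal of the squared distance from one column to the span of the others. That squared distance has law $\chi^2_{n-d+1}$ for a Gaussian column, and law $n\,\mathrm{Beta}(\frac{n-d+1}2,\frac{d-1}2)$ for the constant column. So $\|M^{-1}\|_{\rm op}$ has $L^k$ norm at most $C_kd^3$. Now use $|\beta|\le\|M^{-1}\|_{\rm op}(1+R_*^2)$.

By equivariance, $\beta-\beta^{\rm emp}$ is a function of $\mathbb X$ and the least squares residuals. Given these, $\beta^{\rm emp}$ is centred, and so is $\sum_iY_i\tilde X_i=\mathbb X^T\mathbb X\beta^{\rm emp}$. The first fact gives (c). The second shows that the left side of (6) equals $\mathbf E|\mathbb X\beta^{\rm emp}|^2=d$. ∎

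## 3 The facets of the hull

In Sections 3 and 4 we assume $\ell=o(d)$, and put
$$p=\frac dn,\qquad t=\sqrt{2\log(1/p)},\qquad\varepsilon=t^{-1/2},\qquad\eta=(\varepsilon+\ell/d)^{1/4}.$$
Then $1.6\,\ell\le t^2\le2\ell$, $\eta\to0$, $\varepsilon=o(\eta^2)$ and $\ell=o(\eta^2d)$. In particular $e^{-c\eta^2d}$ is negligible.

### 3.1 One facet

Almost surely each facet $G$ of $K'$ is a simplex. Let $u$ be its outer unit normal and write its vertices as $hu+\zeta_i$, with $h\in\mathbb R$ and $\zeta_1,\dots,\zeta_d\in u^\perp$. Put
$$\bar\zeta=\frac1d\sum_i\zeta_i,\qquad\bar z=hu+\bar\zeta,\qquad W=\sum_i(\zeta_i-\bar\zeta)(\zeta_i-\bar\zeta)^T.$$
With $V=\mathbf E|\partial K'|/d$, define a random measure on oriented simplices, and its mean, by
$$\sigma=\frac1{dV}\sum_{G\text{ facet of }K'}|G|\,\delta_G,\qquad\Lambda=\mathbf E\sigma.$$
Then $\Lambda$ is a probability measure. We write $|\sigma|$ for the total mass of $\sigma$. The set $\mathcal G$ of **good** simplices is defined by
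$$|h-t|\le\varepsilon t,\qquad|\bar\zeta|\le\varepsilon t,\qquad\operatorname{tr}W\le2d^2 .$$

**Lemma 4** (The typical facet). *Under $\Lambda$, $u$ is uniform, and $h$ is independent of $u$ with density proportional to $\varphi(h)^d\Phi(h)^{m-d}$. Given $(u,h)$, the vector $\bar\zeta$ is $N(0,(I-uu^T)/d)$ and $W$ is an independent standard Wishart matrix on $u^\perp$ with $d+1$ degrees of freedom. Moreover $\Lambda(\mathcal G^c)\le e^{-cdt}$, and $h/t\to1$ in every $L^k(\Lambda)$.*

*Proof.* Let $\gamma$ be the law of the simplex spanned by $d$ independent Gaussian points, counted once with each orientation. Then
$$d\Lambda=\binom md\frac{|G|}{dV}\,\Phi(h)^{m-d}\,d\gamma.\tag{7}$$
By the affine Blaschke–Petkantschin formula [8], the change of variables to $(u,h,\zeta_1,\dots,\zeta_d)$ has Jacobian proportional to $|G|$. Also $|G|^2$ is proportional to $\det W$, computed on $u^\perp$.

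This gives the law of $(u,h)$. It also shows that the $\zeta_i$ have density $\det W/\mathbf E\det W$ with respect to independent standard Gaussians on $u^\perp$. This tilt leaves $\bar\zeta$ unchanged and raises the degrees of freedom of $W$ from $d-1$ to $d+1$.

The log-density of $h$ has second derivative at most $-d$. Its first derivative, $-dh+(m-d)\varphi(h)/\Phi(h)$, is positive at $(1-\varepsilon/2)t$ and negative at $t$. The mode $h_0$ therefore lies between these points, and $\Lambda(|h-h_0|>s)\le2e^{-ds^2/2}$. Since $\varepsilon^2t^2=t$, the remaining claims follow from this bound and chi-square tails. ∎

**Lemma 5** (The normals are spread out). *For fixed $k$ and large $n$, $\mathbf E|\sigma|^k\le3^{kd}$. Almost surely, for all unit vectors $e$,*
$$\sigma(\mathcal G)\le e^{6\varepsilon d},\qquad\sigma\{G\in\mathcal G:|\langle u,e\rangle|>\eta\}\le e^{-\eta^2d/4}.$$

*Proof.* We have $n(1-\Phi((1-\varepsilon)t))\ge cd\,e^{\varepsilon t^2/2}/t\gg d\ell$. By (4), $K'\supset(1-\varepsilon)tB$ with probability tending to one, so
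$$V\ge\tfrac12\kappa_d((1-\varepsilon)t)^{d-1}.$$
The function $\omega(K')$ has mean at most $\sqrt{2\ell}\le2t$. It is $d^{-1/2}$-Lipschitz in the sample, because $\int\max_i|\langle u,a_i\rangle|\,d\nu\le(\sum_i|a_i|^2/d)^{1/2}$. Hence $\|\omega(K')\|_{kd}\le2t+C\sqrt k$, and (3) gives the first claim.

A uniform point of a good facet has mean squared distance $\operatorname{tr}W/(d(d+1))\le2$ from $\bar z$. So at least half of the facet lies within distance $2$ of $\bar z$, and hence within $3\varepsilon t$ of $tu$. The cone from the origin over this part has volume at least $h|G|/(2d)$. It lies in $(1+3\varepsilon)tB$, and its directions are within $6\varepsilon$ of $u$.

Cones over distinct facets with $h>0$ have disjoint interiors, since a ray leaves $K'$ at most once. Thus, for a subset $E$ of the sphere with $6\varepsilon$-neighbourhood $E^+$,
$$\sigma\{G\in\mathcal G:u\in E\}\le4\Big(\frac{1+3\varepsilon}{1-\varepsilon}\Big)^d\nu(E^+)\le e^{6\varepsilon d}\nu(E^+).$$
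Now use the bound on spherical caps and $\varepsilon=o(\eta^2)$. ∎

### 3.2 Adding one observation

Let $q$ be a scalar, vector or matrix function with $|q(z)|\le1+|z|^2$. Define
$$F_q=\frac1{tV}\int_Kq,\qquad F_q'=\frac1{tV}\int_{K'}q .$$
When $q=1$ we call these $U$ and $U'$. The divergence theorem gives $U'=\int(h/t)\,d\sigma$.

For a point $z$ write $s=\langle u,z\rangle$, and let $\bar q(G,z)$ be the average of $q$ over $\operatorname{Conv}(G,z)$. The simplices over the facets visible from $Z_n$ tile $K\setminus K'$, so
$$F_q-F_q'=\int\psi_q(G,Z_n)\,d\sigma(G),\qquad\psi_q(G,z)=\frac{(s-h)_+}t\,\bar q(G,z).\tag{8}$$
The mean and the second moment matrix of the uniform law on $\operatorname{Conv}(G,z)$ are
$$\frac{d\bar z+z}{d+1},\qquad\frac{W+d(d+1)\bar z\bar z^T+d(\bar zz^T+z\bar z^T)+2zz^T}{(d+1)(d+2)}.\tag{9}$$
Consequently $|\psi_q|\le CR^3\mathbf 1_{s>h}$, where
$$R(G,z)=1+|h|+|\bar\zeta|+\frac{\sqrt{\operatorname{tr}W}}d+\frac{|z|}{\sqrt d}+|s|.$$
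Let $\mathbf E_z$ denote integration over an independent standard Gaussian $z$. We have $\mathbf E_zR^j\le C_jt^j$ for each good $G$, and also on average under $\Lambda$.

Call $(G_1,\dots,G_k)$ **regular** if every $G_i$ is good and $|\langle u_i,u_j\rangle|\le\eta$ for $i\ne j$. Write $R_i=R(G_i,z)$.

**Lemma 6** (Seeing several facets at once). *Fix $k$. Uniformly over regular tuples,*
$$\mathbf E_z\prod_{i\le k}R_i^3\mathbf 1_{s_i>h_i}\le p^kn^{o(1)}.$$
*The integral of $\mathbf E_z\prod_iR_i^3$ over all other tuples is negligible, under both $\mathbf E\sigma^{\otimes k}$ and $\Lambda^{\otimes k}$.*

*Proof.* For a regular tuple, the indicators force $\langle\sum_iu_i,z\rangle>k(1-\varepsilon)t$, while $|\sum_iu_i|^2\le k(1+k\eta)$. This event has probability at most $e^{-(1-o(1))kt^2/2}=p^kn^{o(1)}$. Hölder's inequality, with an arbitrarily large fixed exponent on $\prod_iR_i^3$, gives the first claim.

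By Lemma 5, the irregular tuples of good facets have mass at most $k^2e^{6k\varepsilon d-\eta^2d/4}$. Their contribution is therefore negligible.

By Cauchy–Schwarz and Lemmas 4 and 5, the tuples containing a facet outside $\mathcal G$ have mass at most
$$k\,\mathbf E\big[\sigma(\mathcal G^c)|\sigma|^{k-1}\big]\le k\,\Lambda(\mathcal G^c)^{1/2}\big(\mathbf E|\sigma|^{2k-1}\big)^{1/2}\le C_k^de^{-cdt}.$$
In the same way, the integral of $\mathbf E_z\prod_iR_i^6$ over all tuples is at most
$$\big(\mathbf E|\sigma|^{2k-1}\big)^{1/2}\Big(\int\mathbf E_zR^{12k}d\Lambda\Big)^{1/2}\le C_k^d.$$
Since $t\to\infty$, one more application of Cauchy–Schwarz finishes the proof. The same argument applies with $\Lambda$ in place of $\sigma$. ∎

**Proposition 7** (Concentration). *For fixed $k$,*
$$\|F_q-F_q'\|_k\le pn^{o(1)},\qquad\|F_q-\mathbf EF_q\|_k\le dn^{-1/2+o(1)}.$$

*Proof.* Take an integer $k\ge2$. We have $(1-\varepsilon)\sigma(\mathcal G)\le U+\int_{\mathcal G^c}|h|\,d\sigma$, and the last term has negligible $L^k$ norm by Lemma 6. Expanding the $k$-th power in (8) and using Lemma 6 again,
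$$\|F_q-F_q'\|_k\le pn^{o(1)}(1+\|U\|_k).\tag{10}$$
Take $q=1$ and apply (1). Since $\mathbf EU'\to1$ and $p\sqrt n\le n^{-0.3}$, we obtain $\|U\|_k\le1+o(1)(1+\|U\|_k)$. As $\|U\|_k$ is finite, it is bounded. Both claims now follow from (10) and (1). ∎

### 3.3 Two facets

The next proposition is the main step. We bound the joint law of two facets from below only. Concentration of the volume then leaves no room for much additional mass, so facets with common vertices never have to be analysed.

**Proposition 8** (Two facets are nearly independent). *The signed measure $\Gamma=\mathbf E[\sigma\otimes\sigma]-\Lambda\otimes\Lambda$ has total variation at most $d^2n^{-1+o(1)}$ on $\mathcal G\times\mathcal G$.*

*Proof.* Call $G,G'$ *compatible* if the vertices of each lie strictly below the hyperplane of the other. For good $G,G'$, the numbers $a=1-\Phi(h)$ and $a'=1-\Phi(h')$ are at most $pn^{o(1)}$.

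Two compatible simplices with disjoint index sets are both facets when the other $m-2d$ points lie below both hyperplanes. This has probability at least $(1-a-a')^{m-2d}$. Comparing with (7), we see that on compatible good pairs $\mathbf E[\sigma\otimes\sigma]$ is at least $\Lambda\otimes\Lambda$ multiplied by
$$\frac{\binom{m-d}d}{\binom md}\frac{(1-a-a')^{m-2d}}{((1-a)(1-a'))^{m-d}}\ge\Big(1-\frac{d^2}{m-d}\Big)(1-2aa')^m\ge1-d^2n^{-1+o(1)}.$$

Next we bound the $\Lambda\otimes\Lambda$ mass of the incompatible good pairs. Before the tilt in Lemma 4, $\det W$ is a product of independent variables $\chi_1^2,\dots,\chi^2_{d-1}$. The tilting density therefore has second moment $d(d+1)/2$, and negligible events remain negligible after tilting. So, outside a negligible event, every vertex of a good $G$ has squared norm at most $(1+2\eta)d$.

The normal $u'$ is uniform and independent of $G$. By the cap bound, its inner product with one such vertex is at least $(1-\varepsilon)t$ with probability at most $pn^{o(1)}$. Summing over the $2d$ vertices, the incompatible good pairs have mass at most $d^2n^{-1+o(1)}$. We have now bounded the negative part of $\Gamma$ on $\mathcal G\times\mathcal G$.

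For the positive part, Proposition 7 gives
$$\int\frac{hh'}{t^2}\,d\Gamma=\operatorname{Var}U'\le d^2n^{-1+o(1)}.$$
The complement of $\mathcal G\times\mathcal G$ contributes negligibly, by Lemma 6. On $\mathcal G\times\mathcal G$ the integrand lies in $[1/2,2]$. The bound on the negative part thus implies the same bound on the positive part. ∎

For $j=1,2$ write $F_j=F_{q_j}$ and $g_j(z)=\int\psi_{q_j}(G,z)\,d\Lambda(G)$. By orthogonal invariance, $F_j$ and $g_j(Z_1)$ are centred.

**Corollary 9** (Linearization). *For $j=1,2$,*
$$\mathbf E\Big|F_j-\sum_ig_j(Z_i)\Big|^2\le d^4n^{-2+o(1)}=o(1/n).$$

*Proof.* Apply (1) with $T'=F'_{q_j}-\sum_{i<n}g_j(Z_i)$. By (8), the left side is at most
$$Cn\,\mathbf E\Big|\int\psi_{q_j}(G,Z_n)\,d(\sigma-\Lambda)\Big|^2=Cn\int\mathbf E_z\langle\psi_{q_j}(G,z),\psi_{q_j}(G',z)\rangle\,d\Gamma.$$
By Lemma 6, the integrand has absolute value at most $p^2n^{o(1)}$ on regular pairs, and the other pairs contribute negligibly. Now use Proposition 8 and $d^4\le n^{4/5}$. ∎

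## 4 Convergence of the learning problem

### 4.1 The weights

Let $J=[(1-\eta)d,(1+\eta)d]$. Define
$$v(r)=\mathbf 1_J(r)\,\mathbf E_\Lambda\Big[\frac{(\sqrt r\,u_1-h)_+}t\,;\ |h-t|\le\varepsilon t\Big],\qquad\bar v=\mathbf Ev(|Z_1|^2),\qquad w(z)=\frac{v(|z|^2)}{\bar v},$$
where $u_1$ is the first coordinate of $u$. Let $\rho=\mathbf Ew(Z_1)^2\ge1$.

**Lemma 10** (Influence of one observation).

*(i) Uniformly on $J$, $(\log v)'=(1+o(1))\,t^2/(2d)$.*

*(ii) $\log\rho=(2+o(1))\ell^2/d+o(1)$.*

*(iii) In $L^2(\pi)$,*
$$\Big\|g_1-\frac{wq_1}n\Big\|_2=o\Big(\frac{\sqrt{\rho d}}n\Big),\qquad\Big\|\frac d{t^2}g_2-\frac{wq_2}n\Big\|_2=o\Big(\frac{d\sqrt\rho}n\Big).$$

*Proof.* (i) Fix $r\in J$ and $h$ with $|h-t|\le\varepsilon t$. The density of $s=\sqrt r\,u_1$ is proportional to $(1-s^2/r)_+^{(d-3)/2}$. Minus its logarithmic derivative is $(d-3)s/(r-s^2)$. This is increasing in $s$, and equals $(1+o(1))t$ on $[h,h+1]$.

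Conditionally on $s>h$, the variable $t(s-h)$ therefore converges to a standard exponential with all its moments, uniformly in $r$ and $h$. It follows that
$$\mathbf E[(s-h)_+s^j]=(1+o(1))\,t^j\,\mathbf E(s-h)_+\qquad(j=1,2),\tag{11}$$
and that
$$\partial_r\mathbf E(s-h)_+=\frac{\mathbf E[s;s>h]}{2r}=(1+o(1))\frac{t^2}{2d}\,\mathbf E(s-h)_+ .$$
Integrating over $h$ proves (i).

(ii) Put $\theta=t^2/(2d)$ and $\xi=|Z_1|^2-d$. By (i), there is $\delta\to0$ such that
$$\big|\log v(d+\xi)-\log v(d)-\theta\xi\big|\le\delta\theta|\xi|\qquad\text{when }d+\xi\in J.$$
For $k=1,2,3$,
$$\log\mathbf Ee^{k\theta\xi}=-\tfrac d2\log(1-2k\theta)-k\theta d=(1+o(1))k^2\theta^2d.$$
Fix $k\in\{1,2\}$ and let $\tilde{\mathbf P}$ be the law tilted by $e^{k\theta\xi}$. Under it, $|Z_1|^2$ has law $\chi_d^2/(1-2k\theta)$, so $\tilde{\mathbf P}(d+\xi\in J)\to1$. Also $\tilde{\mathbf E}e^{\theta|\xi|}\le2e^{C\theta^2d}$. By Jensen's inequality and Cauchy–Schwarz,
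$$\tilde{\mathbf E}e^{k\delta\theta|\xi|}\le e^{o(1+\theta^2d)},\qquad\tilde{\mathbf E}\big[e^{-k\delta\theta|\xi|};d+\xi\in J\big]\ge\frac{\tilde{\mathbf P}(d+\xi\in J)^2}{\tilde{\mathbf E}e^{k\delta\theta|\xi|}}.$$
Hence
$$\log\mathbf Ev(|Z_1|^2)^k=k\log v(d)+k^2\theta^2d+o(1+\theta^2d),$$
and so $\log\rho=2\theta^2d+o(1+\theta^2d)$. Finally $\theta^2d=(\ell-\log d)^2/d=\ell^2/d+o(1+\ell^2/d)$.

(iii) The events $|h-t|>\varepsilon t$ and $|z|^2\notin J$ have negligible probability. By the moment bounds on $R$, inserting or removing these truncations changes all the means and $L^2$ norms below negligibly.

We first compute $\bar v$. For Gaussian $z$ the variable $s$ is standard normal, so $\mathbf E_z(s-h)_+\sim\varphi(h)/t^2$ uniformly for $|h-t|\le\varepsilon t$. Integrating the derivative of the density of $h$ gives
$$(m-d)\,\mathbf E_\Lambda[\varphi(h)/\Phi(h)]=d\,\mathbf E_\Lambda h.$$
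Since $\varphi/\Phi\le C(1+|h|)$, this yields $\mathbf E_\Lambda\varphi(h)\sim pt$. Therefore
$$\bar v\sim\frac d{nt^2}.\tag{12}$$

The value $g_j(z)$ is invariant under orthogonal maps fixing $z$, so it is a scalar multiple of $q_j(z)$. This remains true after truncation. Put $r=|z|^2$. Averaging (9) over $\bar\zeta$ and $W$ by Lemma 4 gives
$$\langle g_1(z),q_1(z)\rangle=\mathbf E_\Lambda\Big[\frac{(s-h)_+}t\cdot\frac{dhs+r}{d+1}\Big],$$
$$\langle g_2(z),q_2(z)\rangle=\mathbf E_\Lambda\Big[\frac{(s-h)_+}t\cdot\frac{(d+1)(dh^2-2)(s^2-\frac rd)+2(1-\frac1d)(dhsr+r^2)}{(d+1)(d+2)}\Big].$$
By (11), the truncated versions equal $(1+o(1))t^2v(r)$ and $(1+o(1))t^4v(r)$, uniformly on $J$. Also $|q_j(z)|^2\sim d^j$ for $r\in J$. The truncated $g_j$ is therefore $(1+o(1))(t^2/d)^jv(r)q_j(z)$, and (12) finishes the proof. ∎

### 4.2 The centroid and the covariance

*Proof of Theorem 2.* Put $S_j=\frac1n\sum_iw(Z_i)q_j(Z_i)$. The summands are independent and centred, and they vanish unless $|Z_i|^2\in J$. Hence $\mathbf E|S_j|^2\sim\rho d^j/n$. Corollary 9 and Lemma 10(iii) give
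$$\mathbf E|F_1-S_1|^2=o(\rho d/n),\qquad\mathbf E\Big|\frac d{t^2}F_2-S_2\Big|^2=o(\rho d^2/n).\tag{13}$$

It remains to normalize. Let $Q=F_{|\cdot|^2}/t^2$, and define $Q'$ in the same way from $K'$. By the divergence theorem and Lemma 4,
$$\mathbf EQ'=\frac d{(d+2)t^3}\,\mathbf E_\Lambda\Big[h\Big(h^2+|\bar\zeta|^2+\frac{\operatorname{tr}W}{d(d+1)}\Big)\Big]\to1.$$
Proposition 7 then gives $\mathbf EQ\to1$ and $\mathbf EU\to1$.

Let $\Omega$ be the event that $|U-\mathbf EU|$, $|Q-\mathbf EQ|$, $|F_1|$ and $|F_2|$ are all at most $dn^{-0.45}$. By Proposition 7 and Markov's inequality, $\mathbf P(\Omega^c)$ is negligible. We have the identities
$$b=\frac{F_1}U,\qquad U\operatorname{tr}\Sigma=t^2Q-\frac{|F_1|^2}U,\qquad A=\frac{d\,(F_2-q_2(F_1)/U)}{t^2Q-|F_1|^2/U}.$$
Uniformly on $\Omega$, they give $\operatorname{tr}\Sigma\sim t^2$, $|b|+|A|=o(1)$, and
$$b=(1+o(1))F_1,\qquad A=(1+o(1))\frac d{t^2}F_2+O(d|F_1|^2).$$
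The last error has $L^2$ norm at most $d^3n^{-1+o(1)}=o(d/\sqrt n)$.

The event $\Omega^c$ contributes negligibly, because $|b|\le R_*$, $|A|\le d$, and $|S_j|$ is bounded by a fixed power of $n$. The theorem follows from (13) and Lemma 10(ii). ∎

### 4.3 The learner

*Proof of Theorem 1(a).* Split $A$ and $b$ into blocks according to $z=(x,y)$. The slope and the intercept of $f_n^{\rm conv}$ are
$$\alpha=(I+A_{xx})^{-1}A_{xy},\qquad\alpha_0=b_y-\langle\alpha,b_x\rangle.$$
For a traceless symmetric matrix $A$,
$$\int\big(|Ae|^2-\langle Ae,e\rangle^2\big)\,d\nu(e)=\frac{|A|^2}{d+2}.$$
Orthogonal invariance and Theorem 2 thus give $\mathbf E|A_{xy}|^2\sim\rho d/n$ and $\mathbf Eb_y^2\sim\rho/n$.

On $\Omega$ we have $|\alpha|=(1+o(1))|A_{xy}|$ and $|\alpha_0|\le|b_y|+o(1)|\alpha|$. By Lemma 3, $\Omega^c$ contributes negligibly. Hence $\mathbf E|\beta|^2\sim\rho d/n$, and (5) gives $\mathcal R_{n,d}\sim\rho$. ∎

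## 5 Outside of the subexponential regime

For larger samples we use a different argument, which also covers fixed $d$. Identity (6) prescribes the total influence of the observations on the learner. We show that observations of ordinary norm supply almost none of it.

*Proof of Theorem 1(b).* Here $d\le\ell^{3/2}$. Put $S(z)=y\tilde x$ and $D=\{|z|^2\le d+\ell/2\}$. Both $S\mathbf 1_D$ and $S\mathbf 1_{D^c}$ are centred, by the symmetry $y\mapsto-y$. Let $\beta'$ be the learner trained on $K'$. It is independent of $Z_n$, so (6) becomes
$$d=\mathbf E\Big\langle\beta,\sum_i(S\mathbf 1_{D^c})(Z_i)\Big\rangle+n\,\mathbf E\big\langle\beta-\beta',(S\mathbf 1_D)(Z_n)\big\rangle.\tag{14}$$
Since $\pi(D^c)\le2e^{-c\sqrt\ell}$, the first term is at most $(n\ell^Ce^{-c\sqrt\ell}\,\mathbf E|\beta|^2)^{1/2}$. We claim that the second term tends to zero.

Let $E=\{K'\supset\sqrt\ell B\}$. By (4) and chi-square tails, the complement of $E\cap\{R_*\le\ell\}$ has negligible probability. By Lemma 3, whose moment bounds also hold for $\beta'$, it contributes negligibly.

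On $E\cap\{R_*\le\ell\}$, inequality (2) gives $\|M^{-1}\|_{\rm op}\le(d+1)^2$. The same holds for $K'$, so $|\beta'|\le\ell^C$. The normal equations give
$$M(\beta-\beta')=\frac1{|K|}\int_{K\setminus K'}\tilde x\,(y-\langle\beta',\tilde x\rangle).$$
Hence $|\beta-\beta'|\le\ell^C\tau$ on this event, where
$$\tau=\frac{|K\setminus K'|}{|K'|}=\sum_G\frac{h|G|}{d|K'|}\Big(\frac{\langle u,Z_n\rangle}h-1\Big)_+.\tag{15}$$

On $E$, the coefficients $h|G|/(d|K'|)$ are positive and sum to one, so $\tau\le R_*$. Therefore $\tau\le(1+R_*)|K\setminus K'|/|K|$. By Carathéodory's theorem, for each point of $K$ there are at most $d+1$ observations whose deletion removes it from the hull. By symmetry,
$$\mathbf E[\tau;E]\le\frac{d+1}n\,\mathbf E(1+R_*)\le\frac{\ell^C}n.$$

On $E$, a term of (15) is non-zero only if $\langle u,Z_n\rangle^2>\ell$. If also $Z_n\in D$, then the component of $Z_n$ orthogonal to $u$ has squared norm at most $d-\ell/2$. Given $K'$, that component is independent of $\langle u,Z_n\rangle$. Thus
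$$\mathbf E[\tau\mathbf 1_D(Z_n);E]\le\mathbf P(\chi^2_{d-1}\le d-\ell/2)\,\mathbf E[\tau;E]\le\frac{\ell^Ce^{-c\sqrt\ell}}n.$$
Since $|S|\le\ell^C$ on $D$, the claim follows.

Now (14) yields $\mathbf E|\beta|^2\ge n^{-1}\ell^{-C}e^{c\sqrt\ell}$, and (5) gives (b). ∎

*End of the proof of Theorem 1.* For finite $\lambda$, the limit follows from (a). For $\lambda=\infty$, apply (a) along the indices with $\ell<d^{2/3}$ and (b) along the others. ∎

## 6 Trade-offs

The guideline in [1] favours absolutely continuous pre-conditioners when there are few features. For the statistical risk of hull pre-conditioning the ordering is reversed. In every fixed dimension, including the planar setting of the regression example in [1], the relative risk diverges. Within the range $n\ge d^5$, the hull costs nothing to first order precisely when $d\gg\log^2n$.

By Theorem 1(c), the hull does not improve on ordinary least squares for Gaussian data. Any benefit must come from the structure of $\pi_n$, and the theorem gives the statistical price of that structure.

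## 7 Conclusions and further work

A pre-conditioner can preserve a learner, including the leading constant of its risk, while being asymptotically singular to the law of the data. For the convex hull this happens because its centroid and normalized covariance are, to first order, reweighted sample averages. Our proofs use both $n\ge d^5$ and the Gaussian law, which leaves two questions.

**Open Question 1.** Does $\mathcal R_{n,d}\to1$ also hold for $2d\le n<d^5$? At $n=d+1$ the hull is a simplex, whose centroid is the sample mean and whose covariance is proportional to the sample covariance. The two learners then coincide exactly. Our error bounds do not cover the whole intermediate range.

**Open Question 2.** For data with independent non-Gaussian coordinates, is there still a transition at $\log n\asymp\sqrt d$, and how does its profile depend on the law?

## References

[1] J. Sánchez García, On the impact of measure pre-conditionings on general parametric ML models and transfer learning via domain adaptation, arXiv:2403.02432 (2024).

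[2] B. Klartag, G. Kozma, On the hyperplane conjecture for random convex sets, *Israel J. Math.* 170 (2009).

[3] B. Fleury, Poincaré inequality in mean value for Gaussian polytopes, *Probab. Theory Related Fields* 152 (2012).

[4] K. J. Böröczky, G. Lugosi, M. Reitzner, Facets of high-dimensional Gaussian polytopes, arXiv:1808.01431.

[5] D. Hug, M. Reitzner, Gaussian polytopes: variances and limit theorems, *Adv. Appl. Probab.* 37 (2005).

[6] I. Bárány, V. Vu, Central limit theorems for Gaussian polytopes, *Ann. Probab.* 35 (2007).

[7] P. Calka, J. E. Yukich, Variance asymptotics and scaling limits for Gaussian polytopes, *Probab. Theory Related Fields* 163 (2015).

[8] R. E. Miles, Isotropic random simplices, *Adv. Appl. Probab.* 3 (1971).

[9] M. Reitzner, Random polytopes and the Efron–Stein jackknife inequality, *Ann. Probab.* 31 (2003).

[10] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I, Springer, 2011.

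[11] D. L. Burkholder, Sharp inequalities for martingales and stochastic integrals, *Astérisque* 157–158 (1988).

[12] R. Kannan, L. Lovász, M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma, *Discrete Comput. Geom.* 13 (1995).

[13] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
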